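\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\KK}{\mathbf K}
\newcommand{\EE}{\mathcal E}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\cn}{cn}
\DeclareMathOperator{\dn}{dn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Sharp Convergence Rates for Fourier Extension\\ Based on Weighted Generalized Inverse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how accurately the weighted Fourier extension of Zhao, Wang, Yagola and Li recovers derivatives from data with $L^2$ error $\epsilon$. For every non-decreasing weight, with no regularity assumption, we find the exact order of the worst-case error in the $L^2$ and uniform norms. It is governed by a truncated logarithmic sum of the weight. For Gevrey and exponential weights we also find the leading constant, and we show that the generalized truncated singular value decomposition (GTSVD) is asymptotically optimal among all methods. For the weight $e^{c|k|^r}$, $0<r\le1$, the known $L^2$ bound $O(\epsilon^{1-\delta})$ for the $q$-th derivative is thus replaced by $(C+o(1))\,\epsilon(\log\frac1\epsilon)^{q(1+1/r)}$, where $C$ is explicit and involves the $q$-th power of the Volterra operator. We further obtain the exact order under oversmoothing, and give a condition under which uniform sampling retains the optimal rates.
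\end{abstract}

\section{Introduction}

Fourier extension approximates a non-periodic function on $[-1,1]$ by a Fourier series on a larger interval $[-T,T]$. It is a basic example of frame approximation, and its convergence and stability have been studied in detail \cite{H,AHM,AH}. Because the frame is redundant, the coefficients have to be computed by regularization. The usual truncated SVD produces extensions that oscillate outside $[-1,1]$, which Lyon \cite{Ly} corrected by post-processing.

Zhao, Wang, Yagola and Li \cite{ZWYL} built smoothness into the method itself, in the tradition of Natterer \cite{Na} and Hansen \cite{Ha}. They weight the $k$-th coefficient by $h(|k|)$ and truncate the SVD of the weighted operator at the noise level $\epsilon$. Their main theorem states that, if the function is at least as smooth as the weight requires, the error is $O(\epsilon)$ in $L^2$ and $O(1)$ in the weighted norm. Interpolation then bounds the error of the $q$-th derivative by $O(\epsilon^{1-q/r})$ for the Sobolev weight of order $r$, and by $O(\epsilon^{1-\delta})$, for each $\delta>0$, for the weights $e^{ck^r}$. The same two estimates underlie the later derivative bounds in \cite{ZGZJ}. Exponential weights have also been applied to functions of finite smoothness \cite{CZLM,ZWL}. The theorem of \cite{ZWYL} gives no lower bounds, and it does not identify the loss hidden in $\epsilon^{-\delta}$.

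In this paper we determine that loss. Let $N$ be the last frequency with $\epsilon h(N)\le1$. On a full period, each differentiation would cost a factor of order $N$. We show that on $[-1,1]$ it costs
\[
 \Omega=\sum_{k=1}^{N}\Big(1+\min\Big\{k,\ \log\frac1{\epsilon h(k)}\Big\}\Big).
\]
Up to an explicit contribution from the frequencies beyond $N$, the error of the $q$-th derivative has exact order $\epsilon\Omega^q$ in $L^2$ and $\epsilon\Omega^{q+1/2}$ in the uniform norm. This holds for every weight, with constants that do not depend on the weight (Theorem~\ref{thm1}). For rapidly growing weights we obtain an asymptotic formula, and the method of \cite{ZWYL}, unchanged, attains the minimax constant (Theorem~\ref{thm2}). For example, if $h(k)=e^{ck^r}$ with $0<r<1$, the worst-case $L^2$ error of the first derivative is
\[
 (1+o(1))\,\frac{4r}{\pi(r+1)Tc^{1/r}}\;\epsilon\Big(\log\frac1\epsilon\Big)^{1+1/r}.
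\]
We then treat weights that are stronger than the smoothness of the function (Theorem~\ref{thm3}), and the discrete algorithm (Theorem~\ref{thm4}).

Several ingredients have a long history. The reduction of optimal recovery to a quadratic extremal problem is standard \cite{MM}. For Gevrey classes with uniform norms, upper bounds with the factor $(\log\frac1\epsilon)^{q(1+1/r)}$ can be extracted from Gorny's inequality \cite{Go}. On a half-line, a logarithmic integral appears in the filtering formula of Yovits and Jackson \cite{YJ}, and the relation between the filtering error and the derivative of a log-determinant is a form of Duncan's theorem \cite{Du}. Triangular matrices were used for $L^2$ Markov inequalities in \cite{BEZ}. For algebraic polynomials the asymptotic Markov constant goes back to \cite{HST}, and its connection with Volterra operators is developed in \cite{BD}. We also use the idea of Liv\v sic's model of the integration operator \cite{GK}, and the width asymptotics of Erokhin and Widom \cite{Wi,BN}. To our knowledge, the two-sided law for arbitrary weights, the asymptotic constants and the asymptotic optimality of the GTSVD are new.

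\subsection{Overview of the paper}
Section~2 recalls the method and contains the convergence analysis: the exact order for general weights, the exact constants, and the effect of oversmoothing. Section~3 transfers the rates to uniform sampling. Section~4 summarizes the results and lists what is left open.

\section{Formulation and sharp convergence analysis}

\subsection{A Revisit of the Weighted Fourier Extension}

Let $T>1$, $\omega=\pi/T$, $\Lambda=[-1,1]$ and $\phi_k(x)=e^{\mathrm i\omega kx}$. We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the $L^2$ and uniform norms on $\Lambda$. A \emph{weight} is a function $h:\{0,1,2,\dots\}\to(0,\infty)$ that is non-decreasing for $k\ge1$ and tends to infinity. The value $h(0)$ is arbitrary, so it can absorb the normalization $\phi_0=1/\sqrt2$ of \cite{ZWYL}. Let $X_h$ be the Hilbert space of $2T$-periodic functions $g=\sum_k\hat c_k\phi_k$ with
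\[
 \|g\|_h^2=\sum_{k\in\mathbb Z}h(|k|)^2|\hat c_k|^2<\infty .
\]
Let $\Pi_n=\operatorname{span}\{\phi_k:|k|\le n\}$, and let $g_n\in\Pi_n$ denote the Fourier partial sum of $g$.

The restriction operator $\mathcal G:X_h\to L^2(\Lambda)$ is compact and has dense range. Let $(\sigma_j,v_j,u_j)$ be its singular system, with $\sigma_1\ge\sigma_2\ge\dots>0$. The GTSVD with threshold $\alpha>0$ is
\[
 S_\alpha y=\sum_{\sigma_j>\alpha}\sigma_j^{-1}\langle y,u_j\rangle v_j\in X_h .
\]
The approximation of \cite{ZWYL} is $S_\epsilon f^\epsilon$, with $h$ equal to their regularization weight $h_r$.

\medskip\noindent\textbf{Assumption A.} The function $f$ is the restriction to $\Lambda$ of some $F\in X_h$ with $\|F\|_h\le E$, and $\|f^\epsilon-f\|\le\epsilon$.
\medskip

The hypotheses of the main theorem of \cite{ZWYL}, namely $h_r\le C_0h_s$ and a pointwise noise bound, imply Assumption A after $E$ and $\epsilon$ are multiplied by constants. Our lower bounds refer to the $L^2$ noise bound, which is the only one used in their proof.

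For an integer $q\ge0$ we measure errors in the seminorms
\[
 p_{q,2}(g)=\|g^{(q)}\|,\qquad p_{q,\infty}(g)=\|g^{(q)}\|_\infty,\qquad p_{q,+}(g)=|g^{(q)}(1)|.
\]
For any map $S$, linear or not, and any of these seminorms $p$, put
\[
 \EE(S,p)=\sup p(Sf^\epsilon-f),\qquad \EE^*(p)=\inf_S\EE(S,p),
\]
where the supremum is over all $f,f^\epsilon$ satisfying Assumption A. For $\lambda>0$ define
\[
 \tn g_\lambda^2=\|g\|^2+\lambda^2\|g\|_h^2,\qquad
 \mu(p,\lambda)=\sup_{0\ne g\in X_h}\frac{p(g)}{\tn g_\lambda}.
\]
Finally, for $0<\lambda\le1/h(1)$ let
\begin{equation}\label{Omega}
 N=N(\lambda)=\max\{k\ge1:\lambda h(k)\le1\},\quad L_k=\log\frac1{\lambda h(k)},\quad
 \Omega(\lambda)=\sum_{k=1}^N\big(1+\min\{k,L_k\}\big),
\end{equation}
and
\[
 A_q(\lambda)=\Omega(\lambda)^q+\sup_{k>N}\frac{k^q}{\lambda h(k)},\qquad
 B_q(\lambda)=\Omega(\lambda)^{q+1/2}+\Big(\sum_{k>N}\frac{k^{2q}}{\lambda^2h(k)^2}\Big)^{1/2}.
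\]
The symbol $\asymp$ denotes two-sided bounds with positive constants, and $\sim$ means that the ratio tends to one.

\subsection{Convergence Analysis for General Weights}

In this subsection, unless a weight is specified, constants depend only on $T$ and on the parameters $q$ or $a$ of the statement. We begin with the standard reduction to $\mu$.

\begin{lemma}\label{lem:red}
Under Assumption A,
\begin{equation}\label{basic}
 \tn{S_\alpha f^\epsilon-F}_\alpha^2\le2\epsilon^2+2\alpha^2E^2 .
\end{equation}
If $\lambda=\epsilon/E$, then $\epsilon\mu(p,\lambda)\le\EE^*(p)\le\EE(S_\lambda,p)\le2\epsilon\mu(p,\lambda)$.
\end{lemma}

\begin{proof}
Put $e=f^\epsilon-f$ and $Z=F-S_\alpha f$, so that $S_\alpha f^\epsilon-F=S_\alpha e-Z$. The function $Z$ is the projection of $F$ onto the orthogonal complement of $\{v_j:\sigma_j>\alpha\}$ in $X_h$. The $v_j$ and $\ker\mathcal G$ are mutually orthogonal both in $X_h$ and in $L^2(\Lambda)$. Hence, for all $t>0$,
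\begin{equation}\label{parts}
 \tn{S_\alpha e}_{t\alpha}^2\le(1+t^2)\|e\|^2,\qquad \tn Z_\alpha^2\le2\alpha^2E^2,
\end{equation}
and the two parts are orthogonal. This proves \eqref{basic} and the upper bound. If $\tn g_\lambda\le\epsilon$, then both $F=g$ and $F=-g$ are compatible with the data $f^\epsilon=0$. Every method has error at least $p(g)$ for one of them.
\end{proof}

To estimate $\mu$, we first work in $\Pi_N$, $N=N(\lambda)$, and let the length of the interval vary. For $0\le a\le2T$ put
\[
 \|g\|_{[a]}^2=\int_{-a/2}^{a/2}|g|^2\,dx+\lambda^2\|g\|_h^2,
\]
so that $\|g\|_{[2]}=\tn g_\lambda$. Let $\Gamma(a)$ be the Gram matrix of $\{\phi_k\}_{|k|\le N}$ for this norm, and define
\[
 I(a)=\log\frac{\det\Gamma(a)}{\det\Gamma(0)},\qquad
 K(a)=\max_{0\ne g\in\Pi_N}\frac{|g(a/2)|^2}{\|g\|_{[a]}^2}.
\]
By reflection, the other endpoint gives the same value of $K(a)$.

\begin{lemma}\label{lem:concave}
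We have $I'(a)=K(a)$, and $K$ is non-increasing. In particular, $I$ is increasing and concave, with $I(0)=0$.
\end{lemma}

\begin{proof}
Translations act on the coefficients by diagonal unitary matrices and preserve $\|\cdot\|_h$. We may therefore use any interval of length $a$ in the definitions of $I$ and $K$. With the interval $[0,a]$ we have $\Gamma'(a)=\mathbf p\mathbf p^*$, where $\mathbf p^*$ is the row vector $(\phi_k(a))$. Jacobi's formula gives $I'(a)=\mathbf p^*\Gamma(a)^{-1}\mathbf p=K(a)$. With the interval $[-a,0]$, the numerator in $K(a)$ is $|g(0)|^2$, while the denominator increases with $a$.
\end{proof}

Next, we estimate the determinant one frequency at a time.

\begin{lemma}\label{lem:det}
Fix $0<a<2T$ and put $\theta=a/(2T)$. Then
\begin{equation}\label{detorder}
 I(2T)-I(a)\asymp\Omega(\lambda).
\end{equation}
Moreover, for each $0<\delta<1-\theta$ there is an integer $\ell\ge1$, depending only on $\theta$ and $\delta$, such that
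\begin{equation}\label{detlower}
 I(2T)-I(a)\ge2\sum_{k=1}^N\big(2(1-\theta-\delta)m_k-\log2\big),\qquad
 m_k=\Big\lfloor\min\Big\{L_k,\frac{k-1}\ell\Big\}\Big\rfloor .
\end{equation}
\end{lemma}

\begin{proof}
Order the frequencies as $0,1,-1,\dots,N,-N$. Let $d_k(a)$ be the distance, in the norm $\|\cdot\|_{[a]}$, from $\phi_k$ to the span of its predecessors. Then $\det\Gamma(a)=\prod_kd_k(a)^2$ and $d_k(2T)^2=2T+\lambda^2h(|k|)^2$. Thus
\[
 I(2T)-I(a)=\sum_{|k|\le N}\Delta_k,\qquad \Delta_k=\log\frac{2T+\lambda^2h(|k|)^2}{d_k(a)^2}.
\]
Clearly $0\le\Delta_0\le\log(2T/a)$. Let $1\le k\le N$, so that $\lambda h(k)=e^{-L_k}\le1$.

\emph{Upper bound.} Let $g$ be $\phi_{\pm k}$ plus a combination of its predecessors. Then $\|g\|_h\ge h(k)$, and $|g(x)|=|Y(e^{\pm\mathrm i\omega x})|$ for a monic polynomial $Y$ of degree at most $2k$. There is $C_1\ge0$ such that
\[
 \frac1a\int_{-a/2}^{a/2}\log|e^{\mathrm i\omega x}-z|\,dx\ge-C_1\qquad(z\in\mathbb C).
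\]
Indeed, $|e^{\mathrm i\omega x}-z|\ge\frac12|e^{\mathrm i\omega x}-z/|z||$ for $z\ne0$, and the logarithmic singularity is integrable. Factoring $Y$ and applying Jensen's inequality gives $\int_{-a/2}^{a/2}|g|^2\ge ae^{-4C_1k}$. Therefore
\[
 d_{\pm k}(a)^2\ge\max\{e^{-2L_k},\,ae^{-4C_1k}\},\qquad
 \Delta_{\pm k}\le C(1+\min\{k,L_k\}).
\]

\emph{Lower bound.} We first construct a polynomial $Q$ with $Q(0)=1$ and
\begin{equation}\label{Q}
 |Q(e^{\mathrm i\omega x})|\le e^{\theta+\delta}\quad(x\in\mathbb R),\qquad
 |Q(e^{\mathrm i\omega x})|\le e^{\theta+\delta-1}\quad(|x|\le a/2).
\end{equation}
Take a continuous $2T$-periodic function $\chi\ge0$ that equals $1$ on $[-a/2,a/2]$ and has mean $\bar\chi<\theta+\delta/2$. Approximate $\bar\chi-\chi$ uniformly within $\delta/4$ by a real trigonometric polynomial of mean zero. This polynomial has the form $\re Y(e^{\mathrm i\omega x})$ with a polynomial $Y$ vanishing at $0$. A sufficiently long Taylor sum $Q$ of $e^Y$ satisfies \eqref{Q}. Let $\ell=\deg Q$.

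The function $g(x)=\phi_{\pm k}(x)Q(e^{\mp\mathrm i\omega x})^{m_k}$ is $\phi_{\pm k}$ plus a combination of predecessors, and all its frequencies have modulus in $[1,k]$. By \eqref{Q}, Parseval's identity and $m_k\le L_k$,
\[
 d_{\pm k}(a)^2\le ae^{-2m_k(1-\theta-\delta)}+e^{-2L_k}e^{2m_k(\theta+\delta)}
 \le(a+1)e^{-2m_k(1-\theta-\delta)} .
\]
Since $a+1<4T$, we obtain $\Delta_{\pm k}\ge2(1-\theta-\delta)m_k-\log2$, which proves \eqref{detlower}. The choice $g=\phi_{\pm k}$ gives in addition
\[
 \Delta_{\pm k}\ge\log\frac{2T+1}{a+1}>0 .
\]
For $\delta=(1-\theta)/2$, a convex combination of these two bounds shows that $\Delta_{\pm k}$ is at least a constant multiple of $1+\min\{k,L_k\}$.
\end{proof}

The determinant controls point values, and point values in turn control derivatives.

\begin{lemma}\label{lem:markov}
We have $K(1)\asymp K(2)\asymp\Omega(\lambda)$, and for $g\in\Pi_N$,
\begin{equation}\label{markov}
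 \|g\|_\infty\le K(1)^{1/2}\tn g_\lambda,\qquad \tn{g'}_\lambda\le(\omega N+K(2))\tn g_\lambda .
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:concave},
\[
 \frac{I(2T)-I(2)}{2T-2}\le K(2)\le K(1)\le2\big(I(2T)-I(\tfrac12)\big),
\]
and \eqref{detorder} gives the first assertion. Every point of $\Lambda$ is an endpoint of a subinterval of length one, which gives the first inequality in \eqref{markov}.

Equip $\Pi_N$ with the inner product of $\tn\cdot_\lambda$, and put $D=K(2)^{-1}\frac d{dx}$. Let $b^\pm$ be the unit vectors with $g(\pm1)=K(2)^{1/2}\langle g,b^\pm\rangle$. Differentiation is skew-symmetric for $\|\cdot\|_h$, so integration by parts on $\Lambda$ gives
\begin{equation}\label{ranktwo}
 D+D^*=\langle\cdot,b^+\rangle b^+-\langle\cdot,b^-\rangle b^- .
\end{equation}
In the orthonormal basis obtained from the $\phi_k$ by the Gram--Schmidt process, $D$ is upper triangular with diagonal entries $\mathrm i\omega k/K(2)$. Let $U$ be its strictly upper triangular part. The diagonal is purely imaginary, so $U+U^*=D+D^*$. Taking Hilbert--Schmidt norms in \eqref{ranktwo} gives $2\|U\|_{HS}^2=2-2|\langle b^+,b^-\rangle|^2$. Hence
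\begin{equation}\label{triangular}
 \|U\|_{HS}\le1,\qquad \|D-U\|\le\omega N/K(2),
\end{equation}
and the second inequality in \eqref{markov} follows.
\end{proof}

We can now prove the first main result.

\begin{theorem}\label{thm1}
Let $h$ be any weight, let $q\ge0$ be an integer, and let $\lambda=\epsilon/E\le1/h(1)$. Then
\[
 \EE(S_\lambda,p_{q,2})\asymp\EE^*(p_{q,2})\asymp\epsilon A_q(\lambda),\qquad
 \EE(S_\lambda,p_{q,\infty})\asymp\EE^*(p_{q,\infty})\asymp\epsilon B_q(\lambda),
\]
with constants depending only on $q$ and $T$. The same holds for $S_\epsilon$, with constants that also depend on $E$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:red}, it suffices to prove
\begin{equation}\label{muorder}
 \mu(p_{q,2},\lambda)\asymp A_q(\lambda),\qquad \mu(p_{q,\infty},\lambda)\asymp B_q(\lambda).
\end{equation}
The statement on $S_\epsilon$ then follows from \eqref{basic}, because $\tn\cdot_\epsilon$ and $\tn\cdot_\lambda$ differ by a factor of at most $\max\{E,1/E\}$.

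\emph{Upper bounds.} Let $\tn g_\lambda\le1$. Parseval's identity on $[-T,T]$ and the Cauchy--Schwarz inequality give
\begin{equation}\label{tails}
 \|(g-g_N)^{(q)}\|\le\sqrt{2T}\,\omega^q\sup_{k>N}\frac{k^q}{\lambda h(k)},\qquad
 \|(g-g_N)^{(q)}\|_\infty\le\sqrt2\,\omega^q\Big(\sum_{k>N}\frac{k^{2q}}{\lambda^2h(k)^2}\Big)^{1/2}.
\end{equation}
In particular $\|g-g_N\|\le\sqrt{2T}$, so $\tn{g_N}_\lambda\le C$. Since $N\le\Omega$, repeated use of \eqref{markov} gives $\|g_N^{(q)}\|\le C\Omega^q$ and $\|g_N^{(q)}\|_\infty\le C\Omega^{q+1/2}$.

\emph{Lower bounds.} If $g$ contains only frequencies $k>N$, then $\tn g_\lambda^2\le(2T+1)\lambda^2\|g\|_h^2$. The second term of $A_q$ is therefore obtained from $g=\phi_k$. The second term of $B_q$ is obtained from $g=\sum_{N<k\le n}k^qh(k)^{-2}\phi_k$, by evaluating $g^{(q)}(0)$ and letting $n\to\infty$.

For the first terms let $g=b^+$, so that $\tn g_\lambda=1$ and $g(1)=K(2)^{1/2}$. This settles $p_{0,\infty}$, and $\phi_1$ settles $p_{0,2}$. For $q\ge1$ we use the rescaled Sobolev inequality
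\[
 |g(1)|\le C_q\big(\delta^{-1/2}\|g\|_{L^2(1-\delta,1)}+\delta^{q-1/2}\|g^{(q)}\|_{L^2(1-\delta,1)}\big),\qquad0<\delta\le2 .
\]
If $K(2)\ge2C_q^2$, take $\delta=4C_q^2/K(2)$. The first term on the right is then at most $|g(1)|/2$. Consequently $\|g^{(q)}\|_{L^2(1-\delta,1)}\ge C^{-1}K(2)^q$, and hence $\|g^{(q)}\|_\infty\ge C^{-1}K(2)^{q+1/2}$. If $K(2)<2C_q^2$, then $\Omega$ is bounded, and $g=\phi_1$ gives both lower bounds.
\end{proof}

\begin{corollary}[Exact orders for typical weights]
Fix $E$ and let $\epsilon\to0$. The minimax error and the worst-case error of $S_\epsilon$ for the $q$-th derivative have the following orders.
\begin{enumerate}
\item For $h(k)=(1+k^{2r})^{1/2}$, the order is $\epsilon^{1-q/r}$ in $L^2$ if $q\le r$, and $\epsilon^{1-(q+1/2)/r}$ in the uniform norm if $q<r-\frac12$.
\item For $h(k)=e^{ck^r}$, the order is $\epsilon(\log\frac1\epsilon)^{\kappa q}$ in $L^2$ and $\epsilon(\log\frac1\epsilon)^{\kappa(q+1/2)}$ in the uniform norm. Here $\kappa=1+1/r$ for $0<r\le1$, and $\kappa=2/r$ for $r\ge1$.
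\end{enumerate}
\end{corollary}

\begin{proof}
In the first case $L_k\le r\log((N+1)/k)+C$, so $\Omega\asymp N\asymp\lambda^{-1/r}$. In the second case $N\asymp(\log\frac1\lambda)^{1/r}$ and $\Omega\asymp N\min\{N,\log\frac1\lambda\}$. In both cases the tail terms of $A_q$ and $B_q$ are $O(N^q)$ and $O(N^{q+1/2})$.
\end{proof}

\subsection{Exact Constants for Rapidly Growing Weights}

We now fix a weight with the following property, and let $\lambda\to0$. Constants may depend on the weight.

\medskip\noindent\textbf{Assumption B.} As $k\to\infty$, we have $h(2k)/h(k)\to\infty$ and $k^{-1}\log h(k)\to c_*\in[0,\infty)$.
\medskip

This covers all the weights $e^{ck^r}$, $0<r\le1$, considered in \cite{ZWYL}. Let $\KK$ and $\KK'$ be the complete elliptic integral of the first kind and the complementary one, as functions of the modulus. If $c_*>0$, define $\varkappa\in(0,1)$ by $\KK'(\varkappa)/\KK(\varkappa)=c_*/\pi$, and put
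\begin{equation}\label{beta}
 \beta(c_*,T)=\frac{\KK(\varkappa)\cn\zeta}{2T\,\sn\zeta\,\dn\zeta\;\KK'(\varkappa\sn\zeta)^2},\qquad \zeta=\frac{\KK(\varkappa)}T,
\end{equation}
where the Jacobi functions have modulus $\varkappa$. With $L=\log(1/\lambda)$, define
\[
 \Theta(\lambda)=\frac2T\sum_{k=1}^NL_k\quad\text{if }c_*=0,\qquad
 \Theta(\lambda)=\beta(c_*,T)L^2\quad\text{if }c_*>0 .
\]

We use the following known result, see \cite{Wi} or \cite[Theorem 1.1]{BN} in dimension one. Let $\mathbb A$ be an annulus and $J\subset\mathbb A$ a closed circular arc. Let $\mathcal C$ be the Dirichlet integral of the harmonic function in $\mathbb A\setminus J$ that equals $1$ on $J$ and $0$ on $\partial\mathbb A$. Then the Kolmogorov widths $w_j$ in $C(J)$ of the unit ball of $H^\infty(\mathbb A)$, taken over subspaces of dimension less than $j$, satisfy
\begin{equation}\label{widom}
 -j^{-1}\log w_j\to2\pi/\mathcal C .
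\end{equation}

\begin{lemma}\label{lem:Kasym}
Under Assumption B, $N=o(\Theta(\lambda))$ and $\Theta(t\lambda)\sim\Theta(\lambda)$ for each $t>0$. Moreover, $K(a)/\Theta(\lambda)\to\psi(a)$ for $0<a<2T$, where $\psi$ is positive and continuous and $\psi(2)=1$.
\end{lemma}

\begin{proof}
If concave functions converge pointwise to a differentiable limit, so do their derivatives. By Lemma~\ref{lem:concave}, the limit of $K$ can thus be read off from that of $I$. Fix $a$ and put $\theta=a/(2T)$.

\emph{The case $c_*=0$.} Let $\Sigma(\lambda)=\sum_{k=1}^NL_k$. For $N/4\le k\le N/2$ we have $L_k\ge\log(h(2k)/h(k))\to\infty$, so $N=o(\Sigma)$. For $t<1$,
\[
 0\le\Sigma(t\lambda)-\Sigma(\lambda)\le N(t\lambda)\log(1/t)=o(\Sigma(t\lambda)).
\]
This proves the first two assertions. For each fixed $A$ and small $\lambda$ we have $h(k)\le\lambda^{-1/2}$ for $k\le AL$, because $c_*=0$. Thus $\Sigma\ge\lfloor AL\rfloor L/2$, and so $L^2=o(\Sigma)$. Now
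\[
 I(2T)=\sum_{|k|\le N}\log\Big(1+\frac{2T}{\lambda^2h(|k|)^2}\Big)=4\Sigma+O(N+L)\sim4\Sigma .
\]
In \eqref{detlower} we have $m_k\ge L_k-1$ for $k\ge1+\ell L_1$, and the remaining $L_k$ sum to $O(L^2)$. Hence $I(2T)-I(a)\ge(4(1-\theta-\delta)-o(1))\Sigma$ for every small $\delta$. Concavity gives $I(a)\ge\theta I(2T)$. Together these show that $I(a)/\Sigma\to4\theta=2a/T$, so $\psi\equiv1$.

\emph{The case $c_*>0$.} Here $N\sim L/c_*$, and the first two assertions are clear. Let $J=\{e^{\mathrm i\omega x}:|x|\le a/2\}$ and $\mathbb A_c=\{e^{-c}<|z|<e^c\}$. We compute $\mathcal C$ for $\mathbb A_{c_*}$ in the variable $w=-\mathrm i\log z$. By symmetry it is four times the Dirichlet integral over the rectangle $0<\re w<\pi$, $0<\im w<c_*$. There the potential is $1$ on $[0,\pi\theta]$ and $0$ on the top side, and its normal derivative vanishes on the rest of the boundary. The map
\[
 w\mapsto\frac{\sn^2(\KK(\varkappa)w/\pi,\varkappa)}{\sn^2(\KK(\varkappa)\theta,\varkappa)}
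\]
takes the rectangle onto the upper half-plane, and the two segments onto $[0,1]$ and $[\rho^{-2},\infty]$, where $\rho=\varkappa\sn(\KK(\varkappa)\theta,\varkappa)$. The inverse of $\sn^2(\cdot,\rho)$ takes these to the horizontal sides of a rectangle of width $\KK(\rho)$ and height $\KK'(\rho)$. Therefore
\[
 \gamma(a):=\frac{2\pi}{\mathcal C}=\frac{\pi\KK'(\rho)}{2\KK(\rho)} .
\]
This depends continuously on $c_*$, and $\gamma(a)\ge c_*/2$ because $\rho<\varkappa$.

For $0<c'<c_*<c''$, the substitution $z=e^{\mathrm i\omega x}$ gives continuous embeddings $H^\infty(\mathbb A_{c''})\subset X_h\subset H^\infty(\mathbb A_{c'})$. By \eqref{widom}, the widths $w_j$ of the unit ball of $X_h$ in $C(J)$ satisfy $-j^{-1}\log w_j\to\gamma(a)$. Let $s_j$ be the singular values of the restriction $X_h\to L^2(-a/2,a/2)$. Then $s_j\le\sqrt a\,w_j$. Conversely, a function in the unit ball that is orthogonal to the first $j-1$ right singular vectors has $L^2$ norm at most $s_j$, and each of its derivatives is bounded independently of $j$. Sobolev interpolation gives $w_j\le C_\delta s_j^{1-\delta}$ for every $\delta\in(0,1)$. Hence $-j^{-1}\log s_j\to\gamma(a)$.

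The singular values $\tilde s_j$ of the same restriction on $\Pi_N$ satisfy $\tilde s_j\le s_j\le\tilde s_j+\sqrt{2T}\lambda$. Using $2N\sim2L/c_*\ge L/\gamma(a)$, we obtain
\[
 I(a)=\sum_{j=1}^{2N+1}\log\Big(1+\frac{\tilde s_j^2}{\lambda^2}\Big)
 =2\sum_{j=1}^{2N+1}\max\{L-\gamma(a)j,0\}+o(L^2)\sim\frac{L^2}{\gamma(a)} .
\]
Thus $K(a)/L^2\to(1/\gamma)'(a)$, which is positive and continuous. Legendre's relation gives
\[
 \frac d{d\rho}\frac{\KK(\rho)}{\KK'(\rho)}=\frac\pi{2\rho(1-\rho^2)\KK'(\rho)^2}.
\]
At $a=2$ we have $\rho=\varkappa\sn\zeta$, $1-\rho^2=\dn^2\zeta$ and $d\rho/da=\varkappa\KK(\varkappa)\cn\zeta\dn\zeta/(2T)$. Hence $(1/\gamma)'(2)=\beta(c_*,T)$.
\end{proof}

Next, we identify the limit of the operator $D$ from the proof of Lemma~\ref{lem:markov}. Let
\[
 (Vy)(t)=\int_0^ty(s)\,ds
\]
be the Volterra operator on $L^2(0,1)$. Recall that $\|V\|=2/\pi$.

We use ultraproducts to pass to the limit. Take any sequence $\lambda_n\to0$ and any free ultrafilter on $\mathbb N$. The ultraproduct $\mathcal H$ of the spaces $(\Pi_{N(\lambda_n)},\tn\cdot_{\lambda_n})$ is the Hilbert space of bounded sequences modulo null sequences, with limits taken along the ultrafilter. A bounded sequence of operators induces an operator on $\mathcal H$ whose norm is the limit of the norms, and products and adjoints are preserved. Let $\mathbf D$ and $\mathbf b^\pm$ be induced by $D$ and $b^\pm$.

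\begin{lemma}\label{lem:model}
Under Assumption B, there is a unitary identification $\mathcal H=L^2(0,1)\oplus L^2(0,1)\oplus\mathcal H_0$ in which
\[
 \mathbf D=V\oplus(-V)\oplus0,\qquad\mathbf b^+=(1,0,0),\qquad\mathbf b^-=(0,1,0).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: $\mathbf D$ is quasinilpotent.} By \eqref{triangular} and $N=o(K(2))$, the operator $\mathbf D$ is also induced by $U$. We recall the proof of a known bound for powers of $U$, cf.\ \cite{Gi}. Let $\xi_i$ be the norm of the $i$-th column of $U$, and let $\nu_{m,j}$ be the norm of $U^m$ on the span of the first $j$ basis vectors. Strict triangularity gives $\nu_{m,j}^2\le\sum_{i\le j}\xi_i^2\nu_{m-1,i-1}^2$. By induction,
\[
 \|U^m\|^2\le\sum_{i_1<\dots<i_m}\xi_{i_1}^2\cdots\xi_{i_m}^2\le\frac{\|U\|_{HS}^{2m}}{m!}.
\]
Hence $\|\mathbf D^m\|\le(m!)^{-1/2}$.

\emph{Step 2: the endpoints decouple.} Testing $K(2-\delta)$ with $b^+$ on $[-1+\delta,1]$ gives
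\[
 \int_{-1}^{-1+\delta}|b^+|^2\,dx\le1-\frac{K(2)}{K(2-\delta)}\longrightarrow1-\frac1{\psi(2-\delta)} .
\]
The limit tends to zero with $\delta$, and $K(2)\to\infty$. So the functions
\[
 y(t)=K(2)^{-1/2}\,b^+\big(-1+t/K(2)\big),\qquad0\le t\le1,
\]
tend to zero in $L^2(0,1)$. They are bounded in every Sobolev space, since $\|y^{(m)}\|_{L^2(0,1)}\le\|D\|^m$. By interpolation, $y^{(m)}(0)=\langle D^mb^+,b^-\rangle\to0$. Thus $\langle\mathbf D^m\mathbf b^+,\mathbf b^-\rangle=0$ for all $m\ge0$.

Let $\mathcal H_\pm$ be the closed span of $\{\mathbf D^m\mathbf b^\pm\}_{m\ge0}$. Since $\mathcal H_+\perp\mathbf b^-$, identity \eqref{ranktwo} shows that $\mathcal H_+$ is also invariant under $\mathbf D^*$. It follows that $\mathcal H_-\perp\mathcal H_+$, and then that $\mathcal H_-$ is invariant under $\mathbf D^*$ as well. On the orthogonal complement $\mathcal H_0$ of both spaces, $\mathbf D$ is skew-adjoint and quasinilpotent, hence zero.

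\emph{Step 3: identification.} This is a special case of Liv\v sic's theorem, which we prove directly. On $\mathcal H_+$ we have $\mathbf D+\mathbf D^*=\langle\cdot,\mathbf b^+\rangle\mathbf b^+$. Put
\[
 x(z)=\sum_{m\ge0}z^m\mathbf D^m\mathbf b^+,\qquad\Phi(z)=1+z\langle x(z),\mathbf b^+\rangle .
\]
By Step 1, $\Phi$ is entire of order at most two. Inserting $z\mathbf Dx(z)=x(z)-\mathbf b^+$ into the rank-one identity gives
\begin{equation}\label{kernel}
 (z+\bar w)\langle x(z),x(w)\rangle=\Phi(z)\overline{\Phi(w)}-1 .
\end{equation}
The choice $w=-\bar z$ shows that $\Phi$ has no zeros. Since $\Phi(0)=\Phi'(0)=1$, Hadamard's theorem gives $\Phi(z)=e^{z+\xi z^2}$ for some $\xi\in\mathbb C$. The choice $w=z$ shows that $\re(z+\xi z^2)$ has the sign of $\re z$. Comparing $z$ and $-z$ for large $|z|$, we get $\xi=0$.

Now \eqref{kernel} reads $\langle x(z),x(w)\rangle=\int_0^1e^{zt}e^{\bar wt}\,dt$. Comparing Taylor coefficients, we see that $\mathbf D^m\mathbf b^+\mapsto t^m/m!$ extends to a unitary map of $\mathcal H_+$ onto $L^2(0,1)$ which carries $\mathbf D$ to $V$. The same argument applies to $-\mathbf D$ on $\mathcal H_-$.
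\end{proof}

\begin{lemma}\label{lem:mu}
Under Assumption B, as $\lambda\to0$,
\begin{equation}\label{muasym}
 \mu(p_{q,2},\lambda)\sim\|V^q\|\,\Theta(\lambda)^q\quad(q\ge1),\qquad
 \mu(p_{q,+},\lambda)\sim\frac{\Theta(\lambda)^{q+1/2}}{q!\sqrt{2q+1}}\quad(q\ge0).
\end{equation}
Moreover, suppose that $g=g^\lambda\in X_h$ satisfies $\tn g_\lambda=O(1)$ and $g^{(m)}(\pm1)=o(\Theta^{m+1/2})$ for every $m\ge0$. Then $\|g^{(q)}\|=o(\Theta^q)$ for every $q\ge1$.
\end{lemma}

\begin{proof}
We first prove these statements with $\Pi_N$ in place of $X_h$. The sequence and the ultrafilter in Lemma~\ref{lem:model} are arbitrary, and $V^{*q}1=(1-t)^q/q!$. Therefore
\[
 \|D^q\|\to\|V^q\|,\qquad\tn{D^{*q}b^+}_\lambda\to\frac1{q!\sqrt{2q+1}} .
\]
For $g\in\Pi_N$ we have $g^{(q)}(1)=K(2)^{q+1/2}\langle g,D^{*q}b^+\rangle$ and
\[
 0\le K(2)^{2q}\tn{D^qg}_\lambda^2-\|g^{(q)}\|^2=\lambda^2\|g^{(q)}\|_h^2\le(\omega N)^{2q}\tn g_\lambda^2 .
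\]
Since $K(2)\sim\Theta$ and $N=o(\Theta)$, this gives \eqref{muasym} on $\Pi_N$. In the last statement, the element of $\mathcal H$ induced by $g$ is orthogonal to all $\mathbf D^{*m}\mathbf b^\pm$. These vectors span the polynomials in each copy of $L^2(0,1)$. The element therefore lies in $\mathcal H_0$ and is annihilated by $\mathbf D$, which proves the statement on $\Pi_N$.

Now let $g\in X_h$ with $\tn g_\lambda\le1$. For small $\lambda$, Assumption B gives $\lambda h(k)\ge2^{j(q+2)}$ whenever $k\ge2^j(N+1)$, $j\ge0$. So the right-hand sides in \eqref{tails} are $O(N^q)$ and $O(N^{q+1/2})$, which are negligible. This extends the last statement to $X_h$. The lower bounds in \eqref{muasym} follow from $\Pi_N\subset X_h$. For the upper bounds fix $0<t<1$ and cut at $n=N(t\lambda)$. The tail is again negligible, and
\[
 \tn{g_n}_{t\lambda}\le\|g\|+(\sqrt{2T}+1)t\lambda\|g\|_h\le1+(\sqrt{2T}+1)t .
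\]
Apply the result on $\Pi_n$, use $\Theta(t\lambda)\sim\Theta(\lambda)$, and let $t\to0$.
\end{proof}

The second main result shows that the GTSVD loses nothing, even in the constant.

\begin{theorem}\label{thm2}
Let $h$ satisfy Assumption B, fix $E$, and let $\alpha\asymp\epsilon$, for instance $\alpha=\epsilon$. Then, as $\epsilon\to0$,
\begin{align*}
 \EE(S_\alpha,p_{q,2})&\sim\EE^*(p_{q,2})\sim\|V^q\|\;\epsilon\,\Theta(\epsilon)^q&&(q\ge1),\\
 \EE(S_\alpha,p_{q,+})&\sim\EE^*(p_{q,+})\sim\frac{\epsilon\,\Theta(\epsilon)^{q+1/2}}{q!\sqrt{2q+1}}&&(q\ge0).
\end{align*}
The same asymptotics hold for the error of $S_\alpha$ when $f$ is fixed and only the noise varies. In particular, for $q\ge1$,
\begin{equation}\label{noise}
 \sup_{\|e\|\le1}\|(S_\alpha e)^{(q)}\|\sim\|V^q\|\,\Theta(\alpha)^q\qquad(\alpha\to0).
\end{equation}
\end{theorem}

\begin{proof}
Let $p$ be one of these seminorms. By Lemmas \ref{lem:Kasym} and \ref{lem:mu}, $\mu(p,t\alpha)\sim\mu(p,\epsilon)$ for each fixed $t>0$. Lemma~\ref{lem:red} gives $\EE^*(p)\ge(1-o(1))\epsilon\mu(p,\epsilon)$. Write the error as $S_\alpha e-Z$, as in the proof of that lemma. By \eqref{parts}, $p(S_\alpha e)\le(1+t^2)^{1/2}\epsilon\mu(p,t\alpha)$ for every $t>0$, and hence
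\[
 p(S_\alpha e)\le(1+o(1))\,\epsilon\mu(p,\epsilon).
\]

We show that the bias $Z$ is of lower order. Functions in $X_h$ are smooth, so those in $\ker\mathcal G$ vanish at $\pm1$ with all derivatives. Thus, for either sign,
\[
 \mu(p_{m,+},\lambda)^2=\sum_j\frac{|v_j^{(m)}(\pm1)|^2}{\sigma_j^2+\lambda^2}.
\]
The difference $(\sigma^2+\alpha^2)^{-1}-(\sigma^2+4\alpha^2)^{-1}$ is positive, and it is at least $3/(10\alpha^2)$ for $\sigma\le\alpha$. By the Cauchy--Schwarz inequality and \eqref{muasym},
\[
 |Z^{(m)}(\pm1)|^2\le E^2\sum_{\sigma_j\le\alpha}|v_j^{(m)}(\pm1)|^2
 \le\tfrac{10}3\alpha^2E^2\big(\mu(p_{m,+},\alpha)^2-\mu(p_{m,+},2\alpha)^2\big)
 =o(\alpha^2\Theta(\alpha)^{2m+1}).
\]
Since $\tn{Z/\alpha}_\alpha\le\sqrt2E$, the last part of Lemma~\ref{lem:mu} gives $\|Z^{(q)}\|=o(\alpha\Theta(\alpha)^q)$ for $q\ge1$. This is uniform in $F$, because $F$ may depend on $\alpha$ in the argument. Hence $p(Z)=o(\epsilon\mu(p,\epsilon))$, and the two displayed asymptotics of the theorem follow.

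As the bias is uniformly negligible, the noise term alone must attain these asymptotics. This proves the assertion for fixed $f$, and \eqref{noise}.
\end{proof}

\begin{corollary}[Exact constants for exponential weights]
Let $h(k)=e^{ck^r}$ with $c>0$, and let $q\ge1$. The minimax $L^2$ error of the $q$-th derivative and the worst-case error of $S_\epsilon$ are both asymptotic to
\[
 \|V^q\|\Big(\frac{2r}{(r+1)Tc^{1/r}}\Big)^q\epsilon\Big(\log\frac1\epsilon\Big)^{q(1+1/r)}\quad(0<r<1),\qquad
 \|V^q\|\,\beta(c,T)^q\,\epsilon\Big(\log\frac1\epsilon\Big)^{2q}\quad(r=1).
\]
\end{corollary}

\begin{proof}
For $r<1$ we have $N\sim(L/c)^{1/r}$ and $\sum_{k\le N}(L-ck^r)\sim\frac r{r+1}LN$. For $r=1$ we have $c_*=c$.
\end{proof}

\begin{remark}
Two comments are in order.
\begin{enumerate}
\item \textbf{Comparison with the earlier rates.} The algebraic rate of \cite{ZWYL} is optimal. Their exponential-weight rate is replaced by an asymptotic equality. By the statement for fixed $f$, additional smoothness of $f$ does not reduce this error as long as the threshold is of order $\epsilon$.
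\item \textbf{The usual choice $T=2$.} With $\varkappa'=\sqrt{1-\varkappa^2}$, the half-period values of the Jacobi functions reduce \eqref{beta} to $\beta(c,2)=\KK(\varkappa)/\big(4\KK'(\sqrt{1-\varkappa'})^2\big)$.
\end{enumerate}
\end{remark}

\subsection{Oversmoothing}

We now let the weight of the method be stronger than the smoothness of $f$, a case excluded from the main theorem of \cite{ZWYL}. The threshold then has to be adapted to the data. Let $P_m$ be the orthogonal projection of $L^2(\Lambda)$ onto $\operatorname{span}\{u_1,\dots,u_m\}$, and fix $\tau>1$. The discrepancy principle takes the least $\eta\ge0$ with $\|f^\epsilon-P_\eta f^\epsilon\|\le\tau\epsilon$, and returns
\[
 g=\sum_{j\le\eta}\sigma_j^{-1}\langle f^\epsilon,u_j\rangle v_j .
\]

\begin{theorem}\label{thm3}
Let $h(k)=e^{ck^r}$ for $k\ge1$, where $c>0$ and $0<r\le1$, and let $q\ge1$. Let $h_s$ and $n_\epsilon$ be given by one of the following:
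\begin{enumerate}
\item[(a)] $h_s(k)=(1+k^{2s})^{1/2}$ with $s\ge q$, and $n_\epsilon=\epsilon^{-1/s}$;
\item[(b)] $h_s(k)=e^{ck^s}$ with $0<s<r$, and $n_\epsilon=(\log\frac1\epsilon)^{1/s}$.
\end{enumerate}
Fix $E$. Then, as $\epsilon\to0$,
\[
 \sup\big\{\|g^{(q)}-f^{(q)}\|:\ f=F|_\Lambda,\ \|F\|_{h_s}\le E,\ \|f^\epsilon-f\|\le\epsilon\big\}\asymp\epsilon\,n_\epsilon^{q(1+r)} .
\]
\end{theorem}

\begin{proof}
\emph{Upper bound.} Let $n$ be the least integer with $\sqrt{2T}E/h_s(n)\le(\tau-1)\epsilon/2$. Then $n\asymp n_\epsilon$, and $e=f^\epsilon-F_n$ satisfies $\|e\|\le(\tau+1)\epsilon/2$. Put $\lambda=1/h(n)$. The ratio $h/h_s$ is eventually increasing and tends to infinity, so $\|F_n\|_h\le CEh(n)/h_s(n)\le C\epsilon/\lambda$. If $\eta\ge1$, then
\[
 \tau\epsilon<\|(I-P_{\eta-1})f^\epsilon\|\le(\tau+1)\epsilon/2+\sigma_\eta\|F_n\|_h ,
\]
whence $\sigma_\eta\ge\lambda/C$ and $\|g\|_h\le\|F_n\|_h+\|e\|/\sigma_\eta\le C\epsilon/\lambda$. If $\eta=0$, then $g=0$. In both cases $\|g-F_n\|\le\tau\epsilon+\|e\|$, and so $\tn{g-F_n}_\lambda\le C\epsilon$. By \eqref{muasym},
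\[
 \|(g-F_n)^{(q)}\|\le C\epsilon\Theta(\lambda)^q\asymp\epsilon n^{q(1+r)} .
\]
Finally, $\|(F-F_n)^{(q)}\|\le CE\sup_{k>n}k^q/h_s(k)\le C\epsilon n^q$.

\emph{Lower bound.} Let $\nu$ be the largest integer such that $n=\lceil2T\nu\rceil$ satisfies $E/h_s(n)>\tau\epsilon$. Then $\nu\asymp n_\epsilon$. Put $\alpha=\sqrt{2T}/h(\nu)$ and $m=\#\{j:\sigma_j>\alpha\}$. On the orthogonal complement of $\Pi_{\nu-1}$ the operator $\mathcal G$ has norm at most $\alpha$, so $m\le2\nu-1$. By Bessel's inequality on $[-T,T]$,
\[
 \sum_{|k|\le n}\|(I-P_m)\phi_k\|^2\ge2(2n+1)-2Tm\ge2n+1 .
\]
Hence $\|(I-P_m)\phi_k\|\ge1$ for some $|k|\le n$. The function $F=E\phi_k/h_s(|k|)$ is admissible, and $\|(I-P_m)f\|>\tau\epsilon$.

Take noise $e\in\operatorname{span}\{u_1,\dots,u_m\}$ with $\|e\|\le\epsilon$. The residuals with indices $j\ge m$ do not depend on $e$, and those with $j\le m$ exceed $\tau\epsilon$. So $\eta>m$, and $\eta$ does not depend on $e$. The outputs for $f+e$ and $f-e$ therefore differ by $2S_\alpha e$. By \eqref{noise}, the worst-case error is at least $(1-o(1))\|V^q\|\epsilon\Theta(\alpha)^q\asymp\epsilon\nu^{q(1+r)}$.
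\end{proof}

\begin{remark}
By Theorem~\ref{thm1} with the weight $h_s$, the minimax orders are $\epsilon n_\epsilon^q$ in case (a) and $\epsilon n_\epsilon^{q(1+s)}$ in case (b). So oversmoothing by an exponential weight is strictly suboptimal for derivatives. For $h(k)=e^k$ in case (a), the order is $\epsilon^{(s-2q)/s}$. The rate $O(\epsilon^{(s-q)/s})$ stated for this weight and stopping rule in \cite[Theorem 2.5]{ZWL} therefore cannot hold uniformly over the Sobolev ball when $q\ge1$.
\end{remark}

\section{Realization based on uniform sampling}

In practice the data are given at $t_j=j/M$, $|j|\le M$, and finitely many modes are used. Put $\|y\|_M^2=M^{-1}\sum_{|j|\le M}|y(t_j)|^2$. Let $S_\lambda^{M,n}$ be the GTSVD with threshold $\lambda$ of the sampling operator from $(\Pi_n,\|\cdot\|_h)$ to $(\mathbb C^{2M+1},\|\cdot\|_M)$. Up to normalization, this is the algorithm of \cite[Section 3]{ZWYL}, with matrix entries $M^{-1/2}\phi_k(t_j)/h(|k|)$. For unweighted polynomial frames, a logarithmic sampling condition of a related kind was proved in \cite{AS}.

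\begin{theorem}\label{thm4}
There is $C_T$, depending only on $T$, with the following property. Let $h$ be any weight, let $\lambda=\epsilon/E\le1/h(1)$, and suppose that
\[
 n\ge N(\lambda),\qquad M\ge C_TA_1(\lambda).
\]
Over all $\|F\|_h\le E$ and $\|f^\epsilon-f\|_M\le\epsilon$, the worst-case errors of $S_\lambda^{M,n}$ in $p_{q,2}$ and $p_{q,\infty}$ have the exact orders $\epsilon A_q(\lambda)$ and $\epsilon B_q(\lambda)$. No method using the same data has a smaller order. The constants depend only on $q$ and $T$.
\end{theorem}

\begin{proof}
By \eqref{muorder} we can choose $C_T$ so that $\|g'\|\le\frac M2\tn g_\lambda$ on $X_h$. The error of the trapezoidal rule for $\int_\Lambda|g|^2$ is at most
\[
 \frac1{2M}\int_\Lambda\big|(|g|^2)'\big|\,dx\le\frac{\|g\|\,\|g'\|}M\le\frac12\tn g_\lambda^2 .
\]
The quantity $\|g\|_M^2$ lies between the trapezoidal sum and twice that sum. Hence
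\begin{equation}\label{MZ}
 \tfrac12\tn g_\lambda^2\le\|g\|_M^2+\lambda^2\|g\|_h^2\le3\tn g_\lambda^2\qquad(g\in X_h).
\end{equation}
Since $n\ge N$, we have $\tn{F-F_n}_\lambda\le\sqrt{2T+1}\,\epsilon$, and so $\|f^\epsilon-F_n\|_M\le C\epsilon$. The proof of \eqref{basic} applies to the discrete operator, with $F_n$ in place of $F$. Together with \eqref{MZ} it gives $\tn{S_\lambda^{M,n}f^\epsilon-F}_\lambda\le C\epsilon$, and \eqref{muorder} yields the upper bounds.

Conversely, if $\tn g_\lambda\le\epsilon/\sqrt3$, then $\pm g$ are both compatible with zero data, by \eqref{MZ}. The lower bounds follow from \eqref{muorder}.
\end{proof}

The number of samples required does not depend on $n$. For $h(k)=e^{ck^r}$ with $0<r\le1$, it suffices to take $n$ of order $(\log\frac1\epsilon)^{1/r}$ and $M$ of order $(\log\frac1\epsilon)^{1+1/r}$.

\section{Conclusions and remarks}

We have replaced the convergence theorem of \cite{ZWYL} by two-sided estimates. The main points and the remaining questions are as follows.

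\begin{itemize}
\item For every weight, the exact order of the error of each derivative is given by the sum $\Omega$ in \eqref{Omega} and an explicit tail term.
\item For the weights of Assumption B, the leading constant is known in $L^2$ and at the endpoints, and the original method attains it. We have not determined the constant for algebraic weights or in the uniform norm.
\item Under the discrepancy principle, an exponential weight that is too strong increases the order of the derivative error, by the amount given in Theorem~\ref{thm3}.
\item The lower bounds concern noise bounded in the mean square. Under a pointwise noise bound the upper bounds remain valid, but we do not claim that they are sharp. Likewise, the condition on $M$ in Theorem~\ref{thm4} is proved only to be sufficient.
\end{itemize}

\end{document}
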